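# Lower and Upper Bounds on the Excess Risk of Online Newton Step with Too Small a Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of online Newton step requires a step size $\eta\ge 1/\beta$, where $\beta$ is the curvature constant supplied by exp-concavity. We determine what happens when $c=\eta\beta<1$. Against an adversary the regret becomes linear. On i.i.d. data we prove that the excess risk is at most $T^{-2c/(1+c^2)+o(1)}$ with high probability, in any fixed dimension and with no smoothness or non-degeneracy assumption. The proof uses the curvature inequality only in expectation, and under that hypothesis the exponent $2c/(1+c^2)$ is exact. If the individual losses are also convex, and the step is large compared with the Lipschitz constant times the diameter, the exponent improves to essentially $\min\{1,2c\}$, which is again sharp. For such losses and $1/2<c<1$, the algorithm keeps its $O(d\log T/T)$ excess risk although its worst-case regret is linear.

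**Keywords:** stochastic optimization, exp-concave losses, online Newton step, step size

## 1. Introduction

We ask how the online Newton step (ONS) algorithm behaves on random data when its step size is smaller than the theory prescribes. The task is to solve

$$\min_{\mathbf w\in\mathcal W}\ \mathcal L(\mathbf w)\equiv\mathbb E[\ell(\mathbf w;\xi)]$$

over a compact convex set $\mathcal W\subset\mathbb R^d$ from i.i.d. samples $\xi_1,\dots,\xi_T$. A solution $\widehat{\mathbf w}$ is judged by its excess risk $\mathcal L(\widehat{\mathbf w})-\mathcal L(\mathbf w_*)$, where $\mathbf w_*$ is a minimizer.

For exp-concave losses with curvature constant $\beta$, Hazan et al. (2007) proved that ONS with step size $\eta=1/\beta$ has logarithmic regret. Mahdavi et al. (2015) took $\eta=3/\beta$ and obtained an $O(d\log T/T)$ excess risk bound with high probability. Mehta (2017) derived such bounds from regret bounds in general, and Wintenberger (2021) developed the analysis of ONS when the curvature inequality holds only in expectation. Faster variants also tie their steps to $1/\beta$ (Mhammedi and Gatmiry, 2023; Wang et al., 2025).

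These analyses of ONS rest on one cancellation. The growth of the preconditioner adds a quadratic term with coefficient $1/(2\eta)$, and curvature subtracts the same term with coefficient $\beta/2$. When $\eta\beta<1$ the cancellation fails, and the arguments do not even give convergence. This regime is easy to enter: $\beta$ is rarely known, and for the logistic loss it can be exponentially small in the radius of the domain. Running a grid of step sizes avoids the difficulty (van Erven and Koolen, 2016), but does not tell us what ONS itself does.

For stochastic gradient descent on a $\mu$-strongly convex problem the analogous question is classical. Steps $c/(\mu t)$ achieve the $1/T$ rate on a quadratic when $c>1/2$, and only $T^{-2c}$ when $c<1/2$ (Chung, 1954; Nemirovski et al., 2009). Preconditioned methods are understood asymptotically for smooth problems with a non-singular Hessian (Leluc and Portier, 2023). Those results do not apply here. The risk may have kinks and flat directions, and the preconditioner may change abruptly at any time. To our knowledge, no convergence rate was known for ONS in this generality with $\eta\beta<1$.

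We prove upper and lower bounds with matching exponents. Since the regret can be linear, an online-to-batch conversion cannot yield them. Our main argument instead shows that the preconditioned distance to the optimum can grow only while the best risk seen so far is falling.

**Organization** Section 2 gives the assumptions, the algorithm and the results. Section 3 proves the general upper bound, and Section 4 the sharper bound for convex losses. Section 5 proves the lower bounds, and Section 6 concludes. Three proofs are deferred to the appendix.

## 2. The Algorithm and Main Results

We write $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$, $\ell_t=\ell(\cdot;\xi_t)$, and $\mathbb E_{t-1}$ for expectation given the first $t-1$ samples.

### 2.1. Definitions and Assumptions

(I) **Boundedness** The diameter of $\mathcal W$ is at most $D$.

(II) **Lipschitzness** Each loss is differentiable, with $\|\nabla\ell(\mathbf w;\xi)\|\le G$ on $\mathcal W$.

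(III) **Exp-concavity in expectation** For some $\beta>0$ and all $\mathbf u,\mathbf w\in\mathcal W$,

$$\mathcal L(\mathbf u)\ge\mathcal L(\mathbf w)+\langle\nabla\mathcal L(\mathbf w),\mathbf u-\mathbf w\rangle+\frac\beta2\,\mathbb E\langle\nabla\ell(\mathbf w;\xi),\mathbf u-\mathbf w\rangle^2. \tag{1}$$

Inequality (1) is the only consequence of exp-concavity that Mahdavi et al. (2015) use, and it is the condition studied by Wintenberger (2021). It makes $\mathcal L$ convex.

If every $\exp(-\alpha\ell(\cdot;\xi))$ is concave, then (1) holds with $\beta=\alpha/(1+\alpha GD)$. Indeed, with $X=\langle\nabla\ell(\mathbf w;\xi),\mathbf w-\mathbf u\rangle$, concavity gives $\ell(\mathbf w;\xi)-\ell(\mathbf u;\xi)\le\alpha^{-1}\log(1+\alpha X)\le X-\beta X^2/2$.

### 2.2. Stochastic Online Newton Step with an Arbitrary Step Size

Algorithm 1 is the algorithm of Mahdavi et al. (2015), with $3/\beta$ replaced by a free parameter.

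> **Algorithm 1** Stochastic Online Newton Step
>
> **input:** $\eta,\lambda>0$ and $\mathbf w_1\in\mathcal W$. Set $\mathbf Z_1=\lambda\mathbf I$.
>
> **for** $t=1,\dots,T$ **do**
> - $\mathbf g_t=\nabla\ell_t(\mathbf w_t)$ and $\mathbf Z_{t+1}=\mathbf Z_t+\mathbf g_t\mathbf g_t^\top$
> - $\mathbf w_{t+1}=\arg\min_{\mathbf w\in\mathcal W}\ \frac12\|\mathbf w-\mathbf w_t\|^2_{\mathbf Z_{t+1}}+\eta\langle\mathbf g_t,\mathbf w\rangle$
>
> **return** $\widehat{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$

Throughout, we set

$$c=\eta\beta,\qquad B=\eta+\frac{(G^2+\lambda)D^2}{\eta},\qquad N=d\log\big(3T(1+G^2/\lambda)\big).$$

Our main result holds however small the step is.

**Theorem 1** *Assume (I)–(III) with $c\in(0,1)$, and let $\zeta>0$. There is a constant $C=C(c,\zeta)$ such that, with probability at least $1-\delta$,*

$$\mathcal L(\widehat{\mathbf w})-\mathcal L(\mathbf w_*)\le B\log(e/\delta)\,e^{C\log^2(2N)}\;T^{-\frac{2c}{1+c^2}+\zeta}.$$

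The next theorem concerns a user who knows $G$ and $D$ and takes $\eta$ to be a large multiple of $GD$, but overestimates the curvature.

**Theorem 2** *Assume (I)–(III) with $c\in(0,1]$, let every $\ell(\cdot;\xi)$ be convex, and let $\zeta>0$. There are $\epsilon,C>0$, depending only on $c$ and $\zeta$, such that if $GD\le\epsilon\eta$, then with probability at least $1-\delta$,*

$$\mathcal L(\widehat{\mathbf w})-\mathcal L(\mathbf w_*)\le CB\big(N+\log(1/\delta)\big)\cdot\begin{cases}T^{-1},&c>1/2,\\ T^{-2c+\zeta},&c\le1/2.\end{cases}$$

Neither exponent can be improved, even in one dimension.

**Theorem 3** *Fix $\eta,\lambda,\beta,\zeta,\epsilon>0$ with $c<1$. There are a one-dimensional problem satisfying (I)–(III) and $GD\le\epsilon\eta$, a starting point, and $c_0>0$ such that, with probability at least $1/2$,*

$$\mathcal L(\widehat{\mathbf w})-\mathcal L(\mathbf w_*)\ge c_0\,T^{-\frac{2c}{1+c^2}-\zeta}\quad\text{for all }T.$$

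*If $c<1/2$, the same holds with the bound $c_0T^{-2c-\zeta}$ for a problem whose individual losses are $\beta$-exp-concave squared losses.*

The contrast with the adversarial setting is given by the following fact.

**Proposition 1** *Fix $\eta,\lambda,\beta,\epsilon>0$ with $c<1$. There are sequences of $\beta$-exp-concave squared losses, each satisfying (1) and $GD\le\epsilon\eta$, on which the iterates of Algorithm 1 have regret $\Omega(T)$.*

**Proof** See Appendix A.3. ∎

Up to arbitrarily small changes in the exponents, the worst-case rates are as follows.

| Setting | $0<c\le1/2$ | $1/2<c<1$ |
|---|---|---|
| Adversarial (average regret) | no convergence | no convergence |
| I.i.d., assumptions (I)–(III) | $T^{-2c/(1+c^2)}$ | $T^{-2c/(1+c^2)}$ |
| I.i.d., convex losses, $GD\ll\eta$ | $T^{-2c}$ | $T^{-1}$ |

Since $1-2c/(1+c^2)=(1-c)^2/(1+c^2)$, the loss in the second row is quadratic in the tuning error. A step of half the required size still gives the exponent $4/5$. The last two rows separate two classes that the usual analysis treats identically. We also note that the factor $e^{C\log^2(2N)}$ is $T^{o(1)}$ for fixed $d$ but quasi-polynomial in $d$, whereas Theorem 2 is linear in $d$.

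## 3. Generalization with a Small Step Size

In this section we prove Theorem 1. Write $\mathcal L_r=\mathcal L(\mathbf w_r)$ and $X_r(\mathbf u)=\langle\mathbf g_r,\mathbf w_r-\mathbf u\rangle$. For $1\le s\le t\le T+1$ define

$$S_{s,t}(\mathbf u)=\sum_{r=s}^{t-1}X_r(\mathbf u),\qquad V_{s,t}(\mathbf u)=\sum_{r=s}^{t-1}\frac{X_r(\mathbf u)^2}{2\eta},$$

$$\phi_t(\mathbf u)=\frac{\|\mathbf w_t-\mathbf u\|^2_{\mathbf Z_t}}{2\eta},\qquad \omega(s,t)=\log\frac{\det\mathbf Z_t}{\det\mathbf Z_s}.$$

The functions $\bar S_{s,t}$ and $\bar V_{s,t}$ are obtained by applying $\mathbb E_{r-1}$ to the $r$th summand, with $\mathbf u$ held fixed.

Lemmas 2 and 3 of Mahdavi et al. (2015), together with the proof of the latter, give for every $\mathbf u\in\mathcal W$

$$X_r(\mathbf u)\le\frac{\|\mathbf w_r-\mathbf u\|^2_{\mathbf Z_{r+1}}-\|\mathbf w_{r+1}-\mathbf u\|^2_{\mathbf Z_{r+1}}}{2\eta}+\frac\eta2\|\mathbf g_r\|^2_{\mathbf Z_{r+1}^{-1}},$$

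and $\sum_r\|\mathbf g_r\|^2_{\mathbf Z_{r+1}^{-1}}\le\omega(1,T+1)\le N$. Summing over $r$ yields

$$\widetilde S_{s,t}(\mathbf u):=\phi_s(\mathbf u)-\phi_t(\mathbf u)+V_{s,t}(\mathbf u)\ \ge\ S_{s,t}(\mathbf u)-\eta N/2. \tag{2}$$

The quadratic parts cancel, so $\widetilde S_{s,t}$ is *affine* in $\mathbf u$. Probability enters only through the following lemma.

**Lemma 1** *Let $\epsilon\in(0,1/2]$ and $\Lambda=C_0B(N+\log(1/\delta))/\epsilon$, where $C_0\ge1$ is a suitable absolute constant. With probability at least $1-\delta$, for all $s\le t$ and $\mathbf u\in\mathcal W$,*

$$|S_{s,t}(\mathbf u)-\bar S_{s,t}(\mathbf u)|+|V_{s,t}(\mathbf u)-\bar V_{s,t}(\mathbf u)|\le\epsilon\bar V_{s,t}(\mathbf u)+\Lambda, \tag{3}$$

$$(1-\epsilon)\sum_{r<t}\mathbb E_{r-1}\langle\mathbf g_r,\mathbf u-\mathbf w_*\rangle^2\le\sum_{r<t}\langle\mathbf g_r,\mathbf u-\mathbf w_*\rangle^2+2\eta\Lambda. \tag{4}$$

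**Proof** See Appendix A.1. ∎

Note that $\Lambda$ is at least each of $GD$, $G^2D^2/\eta$ and $\phi_1(\mathbf u)+\eta N/2$.

Assumption (III) says that $\bar S_{s,t}(\mathbf u)\ge c\bar V_{s,t}(\mathbf u)+\sum_{r=s}^{t-1}(\mathcal L_r-\mathcal L(\mathbf u))$. Combining it with (2) and (3) gives

$$\widetilde S_{s,t}(\mathbf u)\ge(c-2\epsilon)V_{s,t}(\mathbf u)+\sum_{r=s}^{t-1}(\mathcal L_r-\mathcal L(\mathbf u))-3\Lambda.$$

The exponent in Theorem 1 is continuous in $c$. We may therefore fix a small $\epsilon$ and, for the rest of this section, write $c$ for $c-2\epsilon$ and $\Lambda$ for $3\Lambda$. Thus, for all $s\le t$ and $\mathbf u$,

$$\widetilde S_{s,t}(\mathbf u)\ge cV_{s,t}(\mathbf u)+\sum_{r=s}^{t-1}(\mathcal L_r-\mathcal L(\mathbf u))-\Lambda. \tag{5}$$

The remaining argument is deterministic. Since $e^{\omega(r,r+1)}=1+\|\mathbf g_r\|^2_{\mathbf Z_r^{-1}}$, the Cauchy–Schwarz inequality gives

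$$V_{r,r+1}(\mathbf u)\le\min\big\{\Lambda,\ (e^{\omega(r,r+1)}-1)\phi_r(\mathbf u)\big\}. \tag{6}$$

From (5), (6) and $\min\{1,e^x-1\}\le2x$ we obtain two facts:

$$\phi_{r+1}(\mathbf u)\le\phi_r(\mathbf u)+2\Lambda\quad\text{whenever }\mathcal L_r\ge\mathcal L(\mathbf u), \tag{7}$$

$$\sum_{r=s}^{t-1}(\mathcal L_r-\mathcal L(\mathbf u))\le\phi_s(\mathbf u)+V_{s,t}(\mathbf u)+\Lambda\le4N\max\Big\{\Lambda,\max_{s\le r<t}\phi_r(\mathbf u)\Big\}. \tag{8}$$

So it suffices to control the growth of $\phi_t(\mathbf w_*)$. Let $\nu_c=(1-c)^2/(1+c^2)$.

**Theorem 4** *Suppose that (5) holds. For every $\nu'\in(\nu_c,1)$ there is $C=C(c,\nu')$ such that $\phi_t(\mathbf w_*)\le\Lambda e^{C\log^2(2N)}t^{\nu'}$ for all $t\le T+1$.*

Theorem 1 follows from Theorem 4, inequality (8) with $\mathbf u=\mathbf w_*$, and Jensen's inequality.

We prove Theorem 4 from two lemmas. The first concerns a window in which the preconditioner barely changes. It bounds the growth of $\phi$ in terms of how far the risk falls below that of a nearby point $\mathbf p$.

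**Lemma 2** *Let $\kappa\in(0,1/4]$ and $b=(1+6\kappa)(1-c)/c$. Suppose that $\omega(s,t)\le\kappa$ or $t=s+1$, and that $\mathcal L_r\ge\mathcal L(\mathbf u)$ for $s\le r<t$. Let $\mathbf p\in\mathcal W$ and $F\ge\max\{\Lambda,\phi_s(\mathbf p)\}$, and put $E=\sum_{r=s}^{t-1}(\mathcal L(\mathbf p)-\mathcal L_r)_+$. Then, for every $\theta\in(0,1]$,*

$$\phi_t(\mathbf u)-\phi_s(\mathbf u)\le b\Big(\theta\phi_s(\mathbf u)+\frac E\theta\Big)-\frac1c\sum_{r=s}^{t-1}(\mathcal L_r-\mathcal L(\mathbf u))+\frac{4F}{c\kappa\theta}.$$

**Proof** See Appendix A.2. ∎

The second lemma produces the exponent, provided that the algorithm stays close to its best past iterate.

**Lemma 3** *Let $\nu\in(\nu_c,1)$. There is $Q=C(c,\nu)N^2\ge1$ with the following property. Let $1\le h\le n$ and $F\ge\Lambda$. For $r\in[s,s+n]$, let $\mathbf p_r$ be a point of least risk among $\mathbf w_s,\dots,\mathbf w_r$. Suppose that*

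- *$\mathcal L_r\ge\mathcal L(\mathbf u)$ and $\phi_r(\mathbf p_r)\le F$ for $r\in[s,s+n]$;*
- *$\phi_r(\mathbf u)\le F$ for $r\in[s,s+h]$.*

*Then $\phi_r(\mathbf u)\le QF(n/h)^\nu$ for all $r\in[s,s+n]$.*

Using past iterates, and their mixtures with the optimum, as comparators is a device from the last-iterate analysis of gradient methods (Shamir and Zhang, 2013; Zamani and Glineur, 2023). The potential below has the form familiar from gradient flows: squared distance plus time multiplied by suboptimality.

### 3.1. Proof of Lemma 3

Shift time so that $s=0$. Write $\phi_r=\phi_r(\mathbf u)$ and $m_r=\mathcal L(\mathbf p_r)-\mathcal L(\mathbf u)$. The sequence $m_r$ is nonnegative and nonincreasing. With $b$ as in Lemma 2, set

$$\nu_1=\frac{cb^2}{cb^2+2},\qquad A=\frac{b^2}{2\nu_1},\qquad Y_r=\phi_r+A\,r\,m_r.$$

Then $A-1/c=\nu_1A$ and $\nu_1/b\le1$. As $\kappa\to0$ we have $\nu_1\to\nu_c<\nu$, so we can fix $\kappa$ with

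$$\big(1-\nu_1(\kappa+\kappa^2)\big)^{-1}\le(1+\kappa-\kappa^2)^\nu. \tag{9}$$

In this proof, $C$ denotes constants that depend only on $c$ and $\nu$.

Split $[0,n]$ greedily into blocks, each of which has $\omega\le\kappa$ or is a single step. Two consecutive blocks together have $\omega>\kappa$, so there are at most $M=2N/\kappa+1$ blocks. Let $i_0=\lceil(M+2)/\kappa^2\rceil$. For integers $i\ge i_0$ and $i<j\le\min\{n,(1+\kappa)i\}$, put

$$\tau=\Big\lfloor\frac{\kappa^2i}{M+2}\Big\rfloor,\qquad\theta=\frac{\nu_1\tau}{b\,i}\in\Big[\frac1{CN},1\Big].$$

Cut $[i,j]$ at the block boundaries and at the points of one residue class modulo $\tau$. This gives $P\le(j-i)/\tau+M+2\le CN$ pieces. On a piece starting at time $a$, apply Lemma 2 with $\mathbf p=\mathbf p_a$. For that piece, $E\le\sum_r(m_a-m_r)$.

In the sum of these bounds, a decrement $m_{r-1}-m_r$ is counted at most as many times as the distance from $r$ to the first point of the residue class at or after $r$. This distance averages $(\tau-1)/2$ over the residue classes. Hence, for some class, the total of the terms $E$ is at most $\tau(m_i-m_j)/2$.

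Let $a\in[i,j)$ maximize $\phi_a$. We have $b\theta P\le\nu_1(\kappa+\kappa^2)$ and $b\tau/(2\theta)=Ai$, so summing over the pieces gives

$$\phi_j-\phi_i\le\nu_1(\kappa+\kappa^2)\phi_a+Ai(m_i-m_j)-\frac{(j-i)m_j}{c}+CN^2F.$$

Using $A-1/c=\nu_1A$ and $(j-i)m_j\le\kappa\,a\,m_a$, we get

$$Y_j-Y_i\le\nu_1(\kappa+\kappa^2)\phi_a+\nu_1A(j-i)m_j+CN^2F\le\nu_1(\kappa+\kappa^2)Y_a+CN^2F.$$

Maximizing over $j$ and applying (9),

$$\max_{i\le j\le\min\{n,(1+\kappa)i\}}Y_j\le(1+\kappa-\kappa^2)^\nu\,(Y_i+CN^2F). \tag{10}$$

Let $i_1=\max\{h,i_0\}$. By (7), $\phi_r\le F+2\Lambda i_0\le CNF$ for $r\le\min\{i_1,n\}$. This proves the lemma if $i_1\ge n$. Otherwise (8) gives $i_1m_{i_1}\le CN^2F$, and so $Y_{i_1}\le CN^2F$. Since $\lfloor(1+\kappa)i\rfloor\ge(1+\kappa-\kappa^2)i$ for $i\ge i_0$, iterating (10) from $i_1$ and summing the geometric series gives $Y_r\le CN^2F(n/h)^\nu$ on $[i_1,n]$. ∎

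### 3.2. Proof of Theorem 4

It remains to remove the hypothesis $\phi_r(\mathbf p_r)\le F$. This hypothesis can fail, because a large gradient in a new direction may throw the iterate far above its best risk. However, the recovery is another instance of the problem we are studying, with the best past iterate in place of $\mathbf w_*$. We exploit this by an induction on $\omega$.

Call $(s,t,\mathbf u)$ an *excursion* if $\phi_s(\mathbf u)\le\Lambda$ and $\mathcal L_r\ge\mathcal L(\mathbf u)$ for all $r\in[s,t]$. The triple $(1,t,\mathbf w_*)$ is an excursion. So is $(r',r,\mathbf p_r)$ in Lemma 3, where $\mathbf p_r=\mathbf w_{r'}$.

Let $f_k(n)$ be the least number $f\ge2$ such that $\phi_t(\mathbf u)\le f\Lambda$ for every excursion with $t-s\le n$ and $\omega(s,t)\le2^{k-2}$. By (7), $f_k(n)\le2+2n$. When $k=0$, inequalities (5) and (6) give $\max_r\phi_r(\mathbf u)\le2\Lambda+\frac12\max_r\phi_r(\mathbf u)$, so $f_0(n)\le4$.

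Fix $\nu\in(\nu_c,\nu')$ and take $Q$ from Lemma 3. We claim that, for $k\ge1$ and $1\le h\le n$,

$$f_k(n)\le4Q^2(n/h)^\nu\big(f_{k-1}(n)+f_k(2h)\big). \tag{11}$$

Take an excursion counted in $f_k(n)$, and let $F=2\Lambda(f_{k-1}(n)+f_k(2h))$. We may assume that there is a first time $j\le t$ with $\omega(s,j)>2^{k-3}$, since otherwise $f_{k-1}(n)$ applies. Then $\omega(j,t)\le2^{k-3}$. Also $\phi_r(\mathbf u)\le F$ on $[s,j]$, by the definition of $f_{k-1}$ and one use of (7).

We first show that $\phi_r(\mathbf u)\le2QF$ up to time $\min\{j+h,t\}$. If $j-s<h$, this follows from the definition of $f_k(2h)$. Otherwise, apply Lemma 3 on $[j-h,\min\{j+h,t\}]$. Excursions inside that interval have length at most $2h$, so $\phi_r(\mathbf p_r)\le F$ there, as required.

If $t>j+h$, apply Lemma 3 again on $[j,t]$, with $2QF$ in place of $F$. Excursions inside that interval have $\omega\le2^{k-3}$, so the hypotheses hold again. We obtain $\phi_t(\mathbf u)\le2Q^2F(n/h)^\nu$, which proves (11).

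Now let $\rho=(32Q^2)^{1/(\nu'-\nu)}$ and $K_k=4(8Q^2\rho)^k$. We show that $f_k(n)\le K_kn^{\nu'}$ for $n\ge1$, by induction on $k$ and then on $n$. The case $k=0$ is done, and for $n<\rho$ we have $2+2n\le4\rho\le K_k$. For $n\ge\rho$, take $h=\lceil n/\rho\rceil$, so that $2h\le4n/\rho<n$. Then (11) gives

$$f_k(n)\le\big(4Q^2\rho K_{k-1}+16Q^2\rho^{\nu-\nu'}K_k\big)n^{\nu'}=K_kn^{\nu'}.$$

Every excursion is covered by $k=\lceil\log_2(4N)\rceil$, and for this value $K_k\le e^{C\log^2(2N)}$. ∎

## 4. A Sharper Bound for Convex Losses

We now prove Theorem 2. Convexity of the individual losses lets us compare $\mathbf g_t$ with $\mathbf g_t^*=\nabla\ell_t(\mathbf w_*)$, whose distribution does not change over time.

Assume $GD\le\epsilon\eta$, and work on the event of Lemma 1 with the same $\epsilon$. Here $c=\eta\beta$ again, and $C,C_1,C_2$ depend only on $c$. Let $\mathbf H=\mathbb E[\mathbf g_t^*\mathbf g_t^{*\top}]$, $\phi_t=\phi_t(\mathbf w_*)$, and

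$$r_t=\mathbb E_{t-1}X_t(\mathbf w_*),\quad v_t=\frac{\mathbb E_{t-1}X_t(\mathbf w_*)^2}{2\eta},\quad h_t=\frac{\|\mathbf w_t-\mathbf w_*\|^2_{\mathbf H}}{2\eta},\quad R_t=\sum_{s<t}r_s.$$

Since $\mathcal L_t-\mathcal L(\mathbf w_*)\le r_t$, the excess risk is at most $R_{T+1}/T$.

**The drift.** The quantity $U_t=\langle\mathbf g_t-\mathbf g_t^*,\mathbf w_t-\mathbf w_*\rangle$ is nonnegative by convexity, and $\mathbb E_{t-1}U_t\le r_t$ by optimality of $\mathbf w_*$. For $|x|,|y|\le GD$ we have

$$|x^2-y^2|/(2\eta)\le\epsilon|x-y|. \tag{12}$$

Hence $|v_t-h_t|\le\epsilon r_t$. Applying (1) to the pair $\mathbf w_t,\mathbf w_*$ in both orders gives $r_t\ge c(v_t+h_t)$. Therefore

$$v_t\le r_t/c,\qquad 2c\,h_t\le(1+\epsilon)r_t. \tag{13}$$

By (2) and (3),

$$0\le\phi_t\le2\Lambda+\sum_{s<t}\big((1+\epsilon)v_s-r_s\big)\le2\Lambda+\sum_{s<t}\big(h_s-(1-C\epsilon)r_s\big). \tag{14}$$

If $c>1/2$ and $\epsilon$ is small, (13) and (14) give $R_{T+1}\le C\Lambda$. This proves the first case.

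**The preconditioner.** For $c\le1/2$ we also need to show that $h_t$ is at most about $\phi_t/t$. Fix $\mathbf u\in\mathcal W$, and put $\mathbf e=\mathbf u-\mathbf w_*$ and $a_s=\langle\mathbf g_s-\mathbf g_s^*,\mathbf e\rangle$. Convexity of $\ell_s$, used at $\mathbf w_s$ and then at $\mathbf w_*$, gives

$$a_s\le\big[\ell_s(\mathbf u)-\ell_s(\mathbf w_*)-\langle\mathbf g_s^*,\mathbf e\rangle\big]+U_s.$$

The right side is nonnegative. Using $|a_s|=2(a_s)_+-a_s$ and $\langle\nabla\mathcal L(\mathbf w_*),\mathbf e\rangle\ge0$, we get

$$\mathbb E_{s-1}|a_s|\le2\big(\mathcal L(\mathbf u)-\mathcal L(\mathbf w_*)\big)+r_s+\mathbb E_{s-1}X_s(\mathbf u).$$

By (12), $\|\mathbf e\|^2_{\mathbf H}\le\mathbb E_{s-1}\langle\mathbf g_s,\mathbf e\rangle^2+2\eta\epsilon\,\mathbb E_{s-1}|a_s|$. Sum over $s<t$ and apply (4). The result holds for all $\mathbf u$ simultaneously, so we may set $\mathbf u=\mathbf w_t$:

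$$(t-1)h_t\le\frac{\phi_t+\Lambda}{1-\epsilon}+\epsilon\big(2(t-1)r_t+R_t+\bar S_{1,t}(\mathbf w_t)\big).$$

By (2) and (3), $\bar S_{1,t}(\mathbf w_t)\le2V_{1,t}(\mathbf w_t)+C\Lambda$. By (3) and (13),

$$V_{1,t}(\mathbf w_t)\le2V_{1,t}(\mathbf w_*)+2\phi_t\le C(R_t+\phi_t+\Lambda).$$

Consequently there is $C_1$ such that, with $\Psi_t=\phi_t+C_1\epsilon R_t+C_1\Lambda$,

$$h_t\le(1+C_1\epsilon)\frac{\Psi_t}{t-1}+2\epsilon r_t\qquad(t\ge2). \tag{15}$$

**Combining the two.** Let $\chi=1-2c(1-C_2\epsilon)$. In (14), bound $\chi h_s$ by (15) and $(1-\chi)h_s$ by (13), and use $h_1\le\Lambda$ for the first term. For $C_2$ large and $\epsilon$ small, the total coefficient of each $r_s$ is at most $-C_1\epsilon$. Thus

$$\Psi_t\le C\Lambda+\chi(1+C_1\epsilon)\sum_{s=2}^{t-1}\frac{\Psi_s}{s-1}.$$

The discrete Grönwall inequality gives $\Psi_t\le C\Lambda t^{1-2c+C\epsilon}$. Since $R_{T+1}\le\Psi_{T+1}/(C_1\epsilon)$, choosing $C\epsilon\le\zeta$ completes the proof. ∎

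## 5. Lower Bounds on the Generalization of the Algorithm

We prove both parts of Theorem 3 with one family of least squares problems. Let $k=2q\ge2$, $\mathcal W=[0,D]$ and $w_1=D/2$. In the variable $x=2w/D\in[0,2]$, define

$$\ell(x;y)=\frac a2(x^q-y)^2,\qquad a=\frac{k-1}{\beta q^2(\sigma+2^q)^2},$$

where $y=\pm\sigma$ with equal probability. The excess risk is $ax^k/2$, and the derivative $g$ with respect to $x$ satisfies

$$\mathbb Eg=aq\,x^{k-1},\qquad\mathbb Eg^2=a^2q^2x^{k-2}(\sigma^2+x^k).$$

We first check the assumptions. For $f(x)=x^k$, the ratio

$$\frac{f(u)-f(x)-f'(x)(u-x)}{(u-x)^2}=\int_0^1(1-s)f''(x+s(u-x))\,ds$$

is nondecreasing in $u\ge0$ and equals $(k-1)x^{k-2}$ at $u=0$. With our choice of $a$, this gives (1). The product $GD$ does not depend on $D$ and is $O(1/\sigma)$, so $GD\le\epsilon\eta$ for large $\sigma$. When $k=2$, each loss satisfies $\ell''\ge\beta(\ell')^2$ and is therefore $\beta$-exp-concave.

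With $z_t=D^2Z_t/4$, the algorithm becomes $z_{t+1}=z_t+g_t^2$ and $x_{t+1}=x_t-\eta g_t/z_{t+1}$, followed by projection onto $[0,2]$. Here $x_1=1$, and we can make $z_1=\lambda D^2/4$ as large as we wish. Let

$$\mu=\frac{\eta}{aq\sigma^2}=\frac{ck}{2(k-1)}\Big(1+\frac{2^q}\sigma\Big)^2.$$

**Lemma 4** *Suppose that $ck/(2(k-1))<1/2$. If $\sigma$ and then $z_1$ are chosen large enough, then with probability at least $1/2$ the process $J_t=\log x_t+\mu\log(z_t/z_1)$ satisfies $|J_t|\le1/2$ for all $t$.*

**Proof** Take $\sigma$ large enough that $\mu<1/2$. The constants in $O(\cdot)$ below do not depend on $z_1$ or $t$. Let $\tau$ be the first time at which $|J_t|>1/2$. For $t<\tau$,

$$x_t\le e^{1/2}(z_t/z_1)^{-\mu},\qquad x_t^2z_t\ge e^{-1}z_1(z_t/z_1)^{1-2\mu}. \tag{16}$$

The relative change of $x_t$ in one step is then $O(1/z_1)$, so the projection is inactive. Put

$$M_t=\frac{\mu g_t^2-\eta g_t/x_t}{z_t},\qquad e_t=\frac{g_t^2}{x_t^2z_t^2}.$$

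Since $g_t$ and $x_t$ are bounded, a Taylor expansion gives $J_{t+1}-J_t=M_t+O(e_t)$, and also $M_t^2=O(e_t)$.

For fixed $p>0$ and large $z_1$, comparison with an integral gives $\sum_t(g_t^2/z_t)(z_t/z_1)^{-p}\le2/p$. With $p=1-2\mu$ and (16), this shows that $\sum_{t<\tau}e_t=O(1/z_1)$. By the definition of $\mu$,

$$0\le\mathbb E_{t-1}M_t=\frac{\mu a^2q^2x_t^{2k-2}}{z_t}\le\frac{\mu x_t^k}{\sigma^2}\cdot\frac{\mathbb E_{t-1}g_t^2}{z_t}.$$

With $p=\mu k$ and (16), we get $\mathbb E\sum_{t<\tau}\mathbb E_{t-1}M_t\le e^{k/2}/\sigma^2$.

Thus, up to time $\tau$, $J_t$ is the sum of three terms: a martingale of variance $O(1/z_1)$, an increasing process of expectation at most $e^{k/2}/\sigma^2$, and a remainder $O(1/z_1)$. The inequalities of Doob and Markov give $\Pr(\tau<\infty)\le1/2$. ∎

On the event of Lemma 4, $x_t=\Theta(z_t^{-\mu})$. Hence $z_{t+1}-z_t=O(z_t^{-\mu(k-2)})$, which gives $z_t=O(t^{1/(1+\mu(k-2))})$. Every convex combination of $x_1,\dots,x_T$ therefore has excess risk

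$$\Omega\Big(T^{-\frac{\mu k}{1+\mu(k-2)}}\Big).$$

For $k=2/(1-c)$ we have $\mu\to c/(1+c)<1/2$ as $\sigma\to\infty$, and the exponent tends to $2c/(1+c^2)$. For $k=2$ and $c<1/2$ we have $\mu\to c$, and the exponent tends to $2c$. This proves Theorem 3. ∎

The worst case for $k>2$ has a simple explanation. Early gradients are much larger than late ones, so the preconditioner retains a curvature that is no longer present near the optimum.

## 6. Conclusions and Future Work

A step size that is too small by a factor $c$ destroys the regret guarantee of ONS, but on i.i.d. data it only lowers the exponent of the rate. Under the hypothesis used by the standard analysis, the exponent is exactly $2c/(1+c^2)$. For convex losses it tends to $\min\{1,2c\}$ as $GD/\eta\to0$.

Three questions remain. For convex losses with $GD$ comparable to $\eta$ or larger, our results place the exponent between these two values without determining it. We do not know whether the quasi-polynomial dependence on $d$ in Theorem 1 can be made polynomial. Finally, our arguments give nothing when $\beta=0$, so they leave open the rate of ONS on losses that are merely convex.

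## References

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3):463–483, 1954.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. *Transactions on Machine Learning Research*, 2023.

M. Mahdavi, L. Zhang, and R. Jin. Lower and upper bounds on the generalization of stochastic exponentially concave optimization. In *COLT*, 2015.

N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. In *AISTATS*, 2017.

Z. Mhammedi and K. Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. In *COLT*, 2023.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

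O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *ICML*, 2013.

T. van Erven and W. M. Koolen. MetaGrad: multiple learning rates in online learning. In *NIPS*, 2016.

Y.-H. Wang, P. Zhao, and Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.

O. Wintenberger. Stochastic online convex optimization. Application to probabilistic time series forecasting. arXiv:2102.00729, 2021.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 1

We use a standard form of the inequality of Freedman (1975). If $M_r$ are martingale differences with $|M_r|\le b$, and $0<\theta\le1/b$, then with probability at least $1-p$,

$$\Big|\sum_rM_r\Big|\le\theta\sum_r\mathbb E_{r-1}M_r^2+\frac{\log(2/p)}\theta.$$

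Fix $s,t$ and $\mathbf u$. The centered versions of $X_r(\mathbf u)$ are bounded by $2GD$ and have total conditional variance at most $2\eta\bar V_{s,t}(\mathbf u)$. For them, take $\theta=\epsilon/(4(\eta+GD))$.

The variables $X_r(\mathbf u)^2/(2\eta)$ and $\langle\mathbf g_r,\mathbf u-\mathbf w_*\rangle^2/(2\eta)$ lie in $[0,b]$ with $b=G^2D^2/(2\eta)$. Their conditional variances are at most $b$ times their conditional means. For them, take $\theta=\epsilon/(2b)$.

In each case $1/\theta=O(B/\epsilon)$. Take a union bound over the at most $T^2$ intervals and over a $(D/T)$-net of $\mathcal W$ with at most $(3T)^d$ points. Then $\log(2/p)=O(N+\log(1/\delta))$. Moving $\mathbf u$ to its nearest net point changes each sum by $O(GD+G^2D^2/\eta)=O(B)$. ∎

### A.2. Proof of Lemma 2

If $t=s+1$, the claim follows from (7) and $\mathcal L_s-\mathcal L(\mathbf u)\le GD\le\Lambda$. So assume $\omega(s,t)\le\kappa$. Substituting $V_{s,t}=\widetilde S_{s,t}+\phi_t-\phi_s$ into (5) gives

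$$c\big(\phi_t(\mathbf u)-\phi_s(\mathbf u)\big)\le(1-c)\widetilde S_{s,t}(\mathbf u)-\sum_{r=s}^{t-1}(\mathcal L_r-\mathcal L(\mathbf u))+\Lambda. \tag{17}$$

Let $\mathbf x=(1-\theta)\mathbf p+\theta\mathbf u$ and $\Gamma=\phi_s(\mathbf x)+E+\Lambda$. For $r\in[s,t]$, inequality (5) gives $\widetilde S_{s,r}(\mathbf p)\ge-E-\Lambda$ and $\widetilde S_{s,r}(\mathbf u)\ge-\Lambda$. Since $\widetilde S_{s,r}$ is affine, $\widetilde S_{s,r}(\mathbf x)\ge-E-\Lambda$. Hence $\phi_r(\mathbf x)\le\Gamma+V_{s,t}(\mathbf x)$.

By (6), $V_{s,t}(\mathbf x)\le2\kappa(\Gamma+V_{s,t}(\mathbf x))$, so $V_{s,t}(\mathbf x)\le4\kappa\Gamma$. Therefore

$$\theta\widetilde S_{s,t}(\mathbf u)=\widetilde S_{s,t}(\mathbf x)-(1-\theta)\widetilde S_{s,t}(\mathbf p)\le\Gamma+V_{s,t}(\mathbf x)\le(1+4\kappa)\Gamma.$$

Young's inequality gives $\phi_s(\mathbf x)\le(1+\kappa)\theta^2\phi_s(\mathbf u)+(1+1/\kappa)F$. Since $\kappa\le1/4$,

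$$\widetilde S_{s,t}(\mathbf u)\le(1+6\kappa)\Big(\theta\phi_s(\mathbf u)+\frac E\theta\Big)+\frac{3F}{\kappa\theta}.$$

Substituting this into (17) proves the lemma. ∎

### A.3. Proof of Proposition 1

For a small $\theta>0$, let $\beta'=\beta(1+2\theta)^2$ and $\mathcal W=[0,2\theta/\beta']$. Choose $\theta$ so that $\eta\beta'+\theta<1$. The algorithm is deterministic, so we may define

$$\ell_t(w)=g_t(w-w_t)+\frac{\beta'}2(w-w_t)^2,\qquad g_t\in\{-1,1\}.$$

Up to additive constants these are squared losses. They satisfy $|\ell_t'|\le1+2\theta$, so they are $\beta$-exp-concave and obey (1). Moreover, $GD\to0$ as $\theta\to0$.

For the first $n$ rounds, alternate the sign of $g_t$. The step lengths $\eta/(\lambda+t)$ decrease to zero, so only finitely many steps are shortened by the projection. Hence $|w_t-w_\infty|=O(1/t)$ for a point $w_\infty$ that does not depend on $n$. By symmetry, assume that $w_\infty\le\theta/\beta'$, and let $u=w_\infty+\theta/\beta'$. The regret against $u$ over these rounds is $-n\theta^2/(2\beta')+O(\log n)$.

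For the next $\lfloor\theta n\rfloor$ rounds, take $g_t=-1$. Then $-O(1/n)\le w_{n+i}-w_\infty\le\eta i/n+O(1/n)$, so these rounds contribute at least

$$\frac{n\theta^2}{\beta'}-\frac{\eta n\theta^2}2-\frac{n\theta^3}{2\beta'}-O(1).$$

The total regret is at least $\frac{n\theta^2}{2\beta'}(1-\eta\beta'-\theta)-O(\log n)$, which is linear in the number of rounds. ∎
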